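\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\I}{\mathcal I}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\tr}{\operatorname{tr}}
\title{What Does It Cost to Recover a Force\\from Positions Alone?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Integration hides fine detail, yet a law that lies more integrations away from the sensor can have a smaller cost exponent. We study $x^{(k)}=f(x,u)$ with $k\ge2$, where the unknown force is bounded, Lipschitz, and $\beta$-H\"older with $\beta\ge1$. An experiment resets the whole state exactly within a fixed box, holds the input constant, and reads the position in Gaussian noise. Under any fixed finite limit on duration, the minimax budget for squared error $\varepsilon$ on a $d$-dimensional position--input cube is $\Theta(\varepsilon^{-1-(d+2/k)/(2\beta)})$. For Lipschitz forces the exponent is $(d+2)/2+1/k$. It lies below the exponent $(d+4)/2$ that Yuan and Liu proved for first-order laws, and it approaches that of direct force readings as $k$ grows. A nonadaptive design attains it, while the lower bound allows adaptive experiments and full-state readings. If $k=2$, or if the position has at least two coordinates, the lower bound also holds for unlimited durations at no charge. The gain requires the force to be independent of the derivatives of $x$ at least in part: if it may depend on the whole state, $2/k$ is replaced by $2$ and $d$ by the state--input dimension.
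\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A mechanical experiment rarely measures a force. It prepares a body, lets it move, and records where it is. Two integrations lie between the law and the record, and each removes some of the detail that the experimenter wants. This report determines how many noisy records are needed to restore that detail when the initial state can be prepared exactly.

\citet{yuan2026} answered the corresponding question for a first-order law $\dot x=F(x,u)$ with exact resets and constant inputs. For Lipschitz fields in $d$ variables, squared error $\varepsilon$ costs $\Theta(\varepsilon^{-(d+4)/2})$ noisy state readings, against $\Theta(\varepsilon^{-(d+2)/2})$ readings of the field itself. They point out that a mechanical system read through its positions, including their own orbit example, falls outside this theorem. One might expect the second integration to raise the exponent again. For a force that depends only on position and input, it lowers the exponent.

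Consider a bead on a line, with $\ddot x=f(x)$ and $f$ Lipschitz. To determine $f$ within $h$, we must examine cells of width about $h$. A first-order system moving at unit speed crosses such a cell in time $h$, so changing its law there by $h$ displaces it by $h^2$. The bead, released at rest, needs time $\sqrt h$ to leave. Its position on leaving has also changed by only $h^2$, and this is all that a finite difference can use. Its velocity, however, has changed by $h^{3/2}$. A further unit of time turns that velocity into a displacement, which can be detected with $h^{-3}$ readings instead of $h^{-4}$. For an equation of order $k$, the time spent in the first cell is $h^{1/k}$, and the advantage is larger.

Two difficulties separate this calculation from a theorem. First, a late reading depends on the force along the entire path. Uncertainty of size $h$ in that force can move the bead much farther than the signal $h^{3/2}$. We remove this dependence through an exact identity that compares a delay of the readout with a change of the preparation. Second, if one unit of time amplifies the signal, a longer wait might amplify it without limit. A lower bound for arbitrary durations needs exponentially many laws whose trajectories never drift apart. We construct them for every second-order system, and for every order when the position has at least two coordinates. For scalar equations of order three or more, our lower bound requires a finite limit on duration.

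The closest statistical results concern first-order equations. \citet{schoetz2026} and \citet{siebel2026} obtained squared error $n^{-2\beta/(2\beta+d+2)}$ from $n$ readings of a $\beta$-H\"older system under specified designs, and \citet{henneuse2025} treated more general distributions of initial states. \citet{schoetz2026} accommodates higher orders by rewriting the equation as a first-order system, all of whose coordinates are then observed. Our rate is $n^{-2\beta/(2\beta+d+2/k)}$ from positions alone. Our reduction from adaptive experiments to a hypercube test is Assouad's method \citep{yu1997} in the form used by \citet{yuan2026}.

Several ingredients come from classical mechanics. For the bead, the linearized release problem leads to the integral equation of \citet{abel1826}. Its inversion costs half a derivative, with statistical consequences that are well understood \citep{donoho1995}. Thus linear theory already suggests our exponent in that special case. High-energy scattering similarly relates Newtonian forces to the X-ray transform \citep{novikov1999}. Our scalar construction uses sheared parabolic wells, in which all oscillations have the same period \citep[\S12]{landau1976}; see also \citet{bolotin2003}. Our construction in higher dimensions uses stabilization by a periodic coefficient, as in the trap of \citet{paul1990}. We prove the version needed for equations of arbitrary order.

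Section~\ref{sec:problem} specifies the apparatus, and Section~\ref{sec:cost} states its minimax cost. Section~\ref{sec:upper} gives the design and estimator. Section~\ref{sec:lower} explains the lower bound, and Section~\ref{sec:scope} records what remains open. The appendices contain the proofs.

\section{Problem Formulation}\label{sec:problem}
We use the acquisition model of \citet[Section~6]{yuan2026}, with a different equation and sensor. Fix integers $k\ge2$, $p\ge1$, and $q\ge0$, and put $d=p+q$. The position $x(t)\in\R^p$ obeys
\begin{equation}\label{eq:ode}
 x^{(k)}(t)=f(x(t),u),\qquad u\in[0,1]^q.
\end{equation}
We call $f$ the force at every order. The state is $z=(z_0,\ldots,z_{k-1})$, where $z_i=x^{(i)}$. Vector norms are Euclidean, and matrices carry the operator norm.

For $\beta\ge1$, write $\bar\beta=\lceil\beta\rceil-1$. Given $L,M>0$, the class $\F^\beta_{L,M}$ consists of the $L$-Lipschitz maps $f:\R^p\times[0,1]^q\to\R^p$ with $\|f\|\le M$ whose partial derivatives of order $\bar\beta$ exist and are $(\beta-\bar\beta)$-H\"older with constant $L$. For $\beta=1$ this is the Lipschitz class of Yuan and Liu. An estimate is judged on $D=[0,1]^d$ by
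\[
 \rho(f,\widehat f)^2=\int_D\|f(x,u)-\widehat f(x,u)\|^2\,dx\,du.
\]

Fix $V,\sigma>0$ and a horizon $T\in(0,\infty]$. An episode starts exactly at a chosen state in
\[
 \Z=[0,1]^p\times[-V,V]^{p(k-1)},
\]
holds a chosen input constant, and takes $J\ge1$ readings at finite times $0<\tau_1<\cdots<\tau_J\le T$. Trajectories may leave $\Z$. A position reading is $x(\tau_i)+N(0,\sigma^2I_p)$, and a state reading is $z(\tau_i)+N(0,\sigma^2I_{kp})$. Noise is independent across readings. The episode costs $c_{\rm r}+J+c_{\rm t}\tau_J$, with $c_{\rm r},c_{\rm t}\ge0$.

A policy may randomize and may choose each episode from earlier readings. It has budget $B$ if its total cost is at most $B$ on every run. Let $B^\star_{\rm pos}(\varepsilon)$ be the infimum of the budgets at which some policy and estimator, using position readings, achieve
\[
 \sup_{f\in\F^\beta_{L,M}}\E_f\,\rho(f,\widehat f)^2\le\varepsilon.
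\]
Define $B^\star_{\rm state}(\varepsilon)$ in the same way for state readings. Since a state reading contains a position reading, $B^\star_{\rm state}\le B^\star_{\rm pos}$. All constants below may depend on $k,p,q,\beta,L,M,V,\sigma,T$, but not on $c_{\rm r}$, $c_{\rm t}$, or $\varepsilon$.

\section{The Experimental Cost of a Force Law}\label{sec:cost}
The upper bound in our main result uses the weaker sensor, and the lower bound allows the stronger one.

\begin{theorem}[Minimax cost at order $k$]\label{thm:main}
In the model of Section~\ref{sec:problem}, put
\[
 \alpha=1+\frac{d+2/k}{2\beta}.
\]
There are constants $c_1,c_2,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(i)] For every horizon, a nonadaptive design with one reading per episode gives
\[
 B^\star_{\rm pos}(\varepsilon)\le c_2(1+c_{\rm r}+c_{\rm t})\,\varepsilon^{-\alpha}.
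\]
\item[(ii)] If $T<\infty$, or $k=2$, or $p\ge2$, then
\[
 B^\star_{\rm state}(\varepsilon)\ge c_1\varepsilon^{-\alpha},
\]
even when $c_{\rm r}=c_{\rm t}=0$. For $T<\infty$, this remains true when the force is known to be a gradient in $x$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:rates} compares the Lipschitz exponents. For the bead, the cost is $\Theta(\varepsilon^{-2})$, between $\varepsilon^{-3/2}$ for direct readings and $\varepsilon^{-5/2}$ for a first-order law. Neither a noisy velocity sensor nor unlimited free time improves this exponent. The natural finite difference $k!\,(x(t)-x(0))/t^k$ after a release has bias $O(t^k)$ and noise of order $t^{-k}$. Balancing these gives only the first-order exponent $(d+4)/2$.

\begin{table}[htbp]
\centering\small
\caption{Exponents of $1/\varepsilon$ in the minimax budget for a Lipschitz law in $d$ variables. In the third row, the lower bound assumes $T<\infty$ when $p=1$.}
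\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
Law & Reading & Exponent & Source\\
\midrule
$\dot x=f(x,u)$ & $x$ & $(d+4)/2$ & \citet{yuan2026}\\
$\ddot x=f(x,u)$ & $x$, or the state & $(d+3)/2$ & Theorem~\ref{thm:main}\\
$x^{(k)}=f(x,u)$, $k\ge3$ & $x$, or the state & $(d+2)/2+1/k$ & Theorem~\ref{thm:main}\\
Any order & $f$ & $(d+2)/2$ & \citet{stone1982,yuan2026}\\
\bottomrule
\end{tabular}
\end{table}

The gain comes from keeping all arguments of the force nearly constant for a long time. This is impossible when those arguments include the whole state, and the first-order penalty then returns.

\begin{proposition}[Forces depending on the whole state]\label{prop:whole}
Let $k\ge2$ and $\beta\ge1$, and replace \eqref{eq:ode} by $x^{(k)}=f(z,u)$. Define the force class in the same way on $\R^{kp}\times[0,1]^q$, integrate the loss over $\Z\times[0,1]^q$, and put $d'=kp+q$. For every $T\in(0,\infty]$ and fixed $c_{\rm r},c_{\rm t}\ge0$, both minimax budgets are $\Theta(\varepsilon^{-1-(d'+2)/(2\beta)})$ as $\varepsilon\to0$.
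\end{proposition}
Appendix~\ref{app:whole} proves Proposition~\ref{prop:whole}.

\section{From Late Readouts to Recovered Forces}\label{sec:upper}
Let $X(t,z,u)$ be the position at time $t$ after a start at $z$. Reading slightly later has the same effect as starting slightly farther along the trajectory. In differential form,
\begin{equation}\label{eq:transport}
 \mathcal LX=S\,f(z_0,u),\qquad
 \mathcal L=\partial_t-\sum_{i=0}^{k-2}z_{i+1}\cdot\nabla_{z_i},\qquad
 S=D_{z_{k-1}}X.
\end{equation}
This is the transport equation of \citet{koopman1931}. The force appears explicitly only at the starting position. Its values along the rest of the path enter through derivatives of $X$, which can be estimated from readings. We estimate them by moving the derivatives onto a known weight, as in average-derivative estimation \citep{hardle1989} and weak-form equation discovery \citep{messenger2021}.

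The rate depends on the shape of that weight. Divide $D$ into cubes of side $\ell=1/m$, and set
\[
 a=\ell^{1/k},\qquad t_0=\min\{T,\,1,\,e^{-1-L}/L\}.
\]
For each cube $Q$, draw $n$ independent triples $(t,z,u)$ uniformly from the box
\begin{equation}\label{eq:box}
 t\in[t_0/2,t_0],\qquad (z_0,u)\in Q,\qquad
 z_i\in[0,a^{k-i}]^p\quad(1\le i\le k-1).
\end{equation}
These starts are admissible once $a\le V$. For each triple, take one position reading $Y$ at time $t$. Every derivative in \eqref{eq:transport} costs at most a factor of order $1/a$ on this box. In particular, the factor $1/\ell$ from differentiating in position is multiplied by a velocity of order $\ell/a$.

Rescale each coordinate of \eqref{eq:box} to $s\in[0,1]$, and let $W$ be the product of the functions $6s(1-s)$ over all coordinates. Then $\E W=1$, and $W$ vanishes on the boundary. Let $(P_r)$ be a basis of the polynomials of degree at most $\bar\beta$ in the rescaled $(z_0,u)$, with $\E[WP_rP_{r'}]=\delta_{rr'}$. Writing $\E_n$ for the average over the $n$ episodes, form the block vector and block matrix
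\begin{equation}\label{eq:moments}
 \widehat b_r=-\E_n\bigl[Y\,\mathcal L(WP_r)\bigr],\qquad
 \widehat A_{rr'}=-\E_n\bigl[Y\,\nabla_{z_{k-1}}(WP_rP_{r'})^\top\bigr].
\end{equation}
Let $\widehat v=(\widehat v_r)$ be the least-norm minimizer of $\|\widehat Av-\widehat b\|$ over $\|v\|\le2M$. On $Q$, return $\widehat f=\sum_r\widehat v_rP_r$.

\begin{proposition}[Risk of the late-readout estimator]\label{prop:risk}
There are $C,\ell_0>0$ such that, for $\ell=1/m\le\ell_0$ and $n\ge1$,
\[
 \sup_{f\in\F^\beta_{L,M}}\E_f\,\rho(f,\widehat f)^2
 \le C\Bigl(\ell^{2\beta}+\frac1{n\ell^{2/k}}\Bigr).
\]
\end{proposition}
Take $\ell\asymp\varepsilon^{1/(2\beta)}$ and $n\asymp\varepsilon^{-1}\ell^{-2/k}$. There are $n\ell^{-d}$ episodes, each of cost at most $1+c_{\rm r}+c_{\rm t}$, which gives Theorem~\ref{thm:main}(i). The decoder solves one least-squares problem of fixed size per cube and never integrates a differential equation. Appendix~\ref{app:upper} proves Proposition~\ref{prop:risk}.

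\section{What Long Experiments Cannot Reveal}\label{sec:lower}
For the lower bound, we place a perturbation of unknown sign and height $h\asymp\ell^\beta$ in each cube. One trajectory can cross many cubes, so we must bound the sum of their squared effects. A background force that stays away from zero prevents the trajectory from lingering in many of them. Write $x=(x_1,x_\perp)$, with $x_\perp$ absent when $p=1$.

\begin{proposition}[Total effect of the cubes on one path]\label{prop:dwell}
Let $k\ge2$, $0<g_-\le g_+$, and $0<\ell\le1$. Let finitely many $\chi_j\in C^1(\R^p;\R^p)$ be supported in disjoint open coordinate cubes of side $\ell$, with $\|\chi_j\|\le\ell$ and $\|D\chi_j\|\le1$. Let $x$ be a $C^k$ curve on a compact interval $I$ with $g_-\le|x_1^{(k)}|\le g_+$. If $k=2$, assume also that $\|\dot x_\perp-v\|\le\sqrt\ell/2$ on $I$ for some fixed vector $v$. Then
\[
 \sum_j\Bigl\|\int_I\partial_1\chi_j(x(t))\,dt\Bigr\|^2\le C\ell^{2/k},
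\]
where $C$ depends only on $k,p,g_-,g_+$.
\end{proposition}

Thus all cubes together contribute no more, in order of magnitude, than one cube examined from rest. Over a bounded time, the information in a reading, summed over the signs, is $O(h^2\ell^{2/k})$. There are $\ell^{-d}$ signs, so their recovery needs a budget of order $h^{-2}\ell^{-d-2/k}$. Appendix~\ref{app:finite} proves Proposition~\ref{prop:dwell} and the finite-horizon case of Theorem~\ref{thm:main}(ii).

A constant background does not suffice when $T=\infty$. In the first-order construction of \citet{yuan2026}, two trajectories rejoin after fully crossing a perturbation. Here they can leave it with different velocities, and their separation then grows without bound. For $p=1$ and $k=2$, we instead put the bead in a parabolic well and compensate each perturbation on the opposite wall. Every admitted motion under every sign pattern has exactly the same period. A late reading is therefore equivalent to one taken in the first period.

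For $p\ge2$, we use one coordinate as a clock and confine the perturbations to a second coordinate. The clock carries the system out of the evaluation domain, after which a trap must keep differences in the second coordinate bounded. A constant restoring coefficient cannot do this for $k\ge3$: the equation $y^{(k)}=cy$ has unbounded solutions on $t\ge0$ for every real $c$. A periodic coefficient can.

\begin{proposition}[A periodic trap at every order]\label{prop:trap}
For every $k\ge2$ there is a smooth periodic $K:\R\to\R$ such that all solutions of $y^{(k)}=K(t)y$ are periodic with a common period.
\end{proposition}

The proof assigns one parameter to each free coefficient of the characteristic polynomial of the period map, and makes all these coefficients vanish together. The idea of placing eigenvalues by perturbing a degenerate configuration is familiar from output feedback \citep{wang1992}. Appendix~\ref{app:long} proves Proposition~\ref{prop:trap} and gives both constructions for unlimited durations.

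\section{Consequences and Scope}\label{sec:scope}
With exact preparation, the number of integrations between a law and its sensor does not measure the difficulty of recovery. Under the conditions of Theorem~\ref{thm:main}(ii), the factor paid relative to direct readings is the inverse square of the time for which an experiment can keep the arguments of the law inside one cell. That time is $\ell^{1/k}$ for a force depending on position, and $\ell$ in Proposition~\ref{prop:whole}. These are comparisons of exponents at fixed $k$; the constants are not uniform in $k$.

The result also extends the orbit example of \citet{yuan2026} from two candidate laws to a nonparametric class. Suppose that the force is central, that starts have radius in $[1,2]$ and radial velocity of size at most $V$ with no tangential component, and that $VT+MT^2/2<1$. No trajectory then reaches the origin, and the radial sensor gives the case $k=2$, $p=1$, $q=0$. A bounded Lipschitz radial force profile costs $\Theta(\varepsilon^{-2})$ with this apparatus.

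Some questions remain open. For $p=1$, $k\ge3$, and $T=\infty$, we prove only the upper bound. For $p\ge2$ and $T=\infty$, our hard forces are not gradients, so conservative forces might be cheaper to recover. Our design uses small random initial derivatives, and we do not claim its rate for releases exactly from rest. Inexact resets and inputs that vary within an episode are outside the model.

\appendix
\section{Proof of the Upper Bound}\label{app:upper}
In the appendices, $c,C>0$ may change from line to line. They never depend on $\ell$, $n$, the unknown force, the start, the input, or the readout time.

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
The first-order field $(z_1,\ldots,z_{k-1},f)$ is $(1+L)$-Lipschitz. Its flow $\varphi_t$ exists for all time, and Gronwall's inequality shows that $X$ is Lipschitz on bounded sets of $(t,z,u)$. By Rademacher's theorem, $X$ is differentiable almost everywhere. At each such point, differentiating $X(t+s,z,u)=X(t,\varphi_s(z),u)$ at $s=0$ gives \eqref{eq:transport}.

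We first bound $S$. Take two starts that differ only in $z_{k-1}$, by a vector $v$. For $t\le t_0$ their states differ by at most $e^{1+L}\|v\|$. Put $\lambda_t=t^{k-1}/(k-1)!$. By Taylor's formula, their positions at time $t$ differ by $\lambda_tv$ plus a remainder of norm at most
\[
 Le^{1+L}\frac{t^k}{k!}\|v\|\le\frac{\lambda_t}{2}\|v\|.
\]
Hence $\|S-\lambda_tI_p\|\le\lambda_t/2$ almost everywhere. On the box \eqref{eq:box}, therefore,
\begin{equation}\label{eq:coercive}
 \|S\|\le\tfrac32,\qquad v^\top Sv\ge\gamma\|v\|^2,\qquad
 \gamma=\tfrac12\lambda_{t_0/2}>0.
\end{equation}

Fix $Q$, and let $A,b$ be the expectations of $\widehat A,\widehat b$. Integration by parts is valid for the Lipschitz function $X$. It produces no boundary terms because $W$ vanishes there, and the coefficient $z_{i+1}$ in $\mathcal L$ is independent of $z_i$. Thus \eqref{eq:transport} gives
\[
 b_r=\E[WP_r\,Sf],\qquad A_{rr'}=\E[WP_rP_{r'}\,S].
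\]
For a block vector $v$, write $P_v=\sum_rv_rP_r$. By \eqref{eq:coercive} and orthonormality,
\[
 v^\top Av=\E[W\,P_v^\top SP_v]\ge\gamma\|v\|^2,
 \qquad\text{so}\qquad\|Av\|\ge\gamma\|v\|.
\]
Let $P_{v^*}$ be the Taylor polynomial of $f$ of degree $\bar\beta$ at the center of $Q$. It satisfies $\sup_Q\|f-P_{v^*}\|\le C\ell^\beta$. Consequently $\|v^*\|\le2M$ for small $\ell$, and $\|Av^*-b\|\le C\ell^\beta$.

The sides of the box in the variable $z_i$ have length $a^{k-i}$, including for $i=0$. Applying either $z_{i+1}\cdot\nabla_{z_i}$ or $\nabla_{z_{k-1}}$ to a fixed polynomial in the rescaled coordinates therefore gives a function bounded by $C/a$. Applying $\partial_t$ gives a bounded function. Since $\E\|Y\|^2\le C$, independence of the episodes yields
\begin{equation}\label{eq:variance}
 \E\|\widehat A-A\|^2+\E\|\widehat b-b\|^2\le\frac C{na^2}.
\end{equation}
On the ball $\|v\|\le2M$, the residuals $\|\widehat Av-\widehat b\|$ and $\|Av-b\|$ differ by at most $e=2M\|\widehat A-A\|+\|\widehat b-b\|$. Comparing $\widehat v$ with $v^*$ gives
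\[
 \gamma\|\widehat v-v^*\|\le\|A\widehat v-b\|+\|Av^*-b\|
 \le2\|Av^*-b\|+2e.
\]
The polynomials $P_r$ are bounded independently of $\ell$, so $\sup_Q\|\widehat f-f\|\le C(\ell^\beta+e)$. Square, apply \eqref{eq:variance}, and sum over the cubes with their volumes as weights.
\end{proof}

\section{Testing Reduction and Finite Horizons}\label{app:finite}
Each lower bound uses forces $f_\theta$, indexed by $\theta\in\{-1,1\}^N$, at a small scale $\ell=1/m$. Set $h=c_0\ell^\beta$. In each construction there is a background $f_0\in\F^\beta_{L/2,\,3M/4}$, independent of $\ell$, such that
\begin{equation}\label{eq:derivatives}
 \|D^r(f_\theta-f_0)\|\le Ch\ell^{-r}\qquad(0\le r\le\bar\beta+1),
\end{equation}
with $C$ independent of $c_0$. The derivatives of order $\bar\beta$ of $f_\theta-f_0$ then vary over a distance $\delta$ by at most
\[
 Cc_0\ell^{\beta-\bar\beta}\min\{1,\delta/\ell\}\le Cc_0\delta^{\beta-\bar\beta}.
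\]
We fix $c_0$ small enough that all $f_\theta$ belong to $\F^\beta_{L,M}$.

Let $\theta^{(j)}$ be $\theta$ with its $j$th sign reversed. For a common start and input, let $\Delta_j(t)$ be the state under $\theta^{(j)}$ minus the state under $\theta$. Suppose that
\begin{gather}
 N\ge c\ell^{-d},\qquad
 \rho(f_\theta,f_{\theta'})^2\ge ch^2\ell^d\Ham(\theta,\theta'),\label{eq:separation}\\
 \sum_j\|\Delta_j(t)\|^2\le\Gamma
 \quad\text{for all $\theta$ and all admitted starts, inputs, and times.}\label{eq:influence}
\end{gather}
Let $\mathbb P_\theta$ be the transcript law of a policy with budget $B$. The policy takes at most $B$ readings, and its choices given the past have the same law under every force. The chain rule for divergence gives
\[
 \sum_j\KL(\mathbb P_\theta\|\mathbb P_{\theta^{(j)}})\le\frac{B\Gamma}{2\sigma^2}.
\]
If $B\le\sigma^2N/\Gamma$, Pinsker's inequality and Cauchy--Schwarz give $\sum_j\TV(\mathbb P_\theta,\mathbb P_{\theta^{(j)}})\le N/2$. For uniform $\theta$, any guess of $\theta_j$ errs with probability at least half of one minus the average of $\TV(\mathbb P_\theta,\mathbb P_{\theta^{(j)}})$. Every guess $\widehat\theta$ thus has average Hamming error at least $N/4$.

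Given $\widehat f$, choose a nearest $f_{\widehat\theta}$, so that $\rho(f_\theta,f_{\widehat\theta})\le2\rho(f_\theta,\widehat f)$. By \eqref{eq:separation}, the worst-case risk is at least $c^2h^2/16$. Take the largest $m$ for which this exceeds $\varepsilon$. Then $\ell\asymp\varepsilon^{1/(2\beta)}$ and
\begin{equation}\label{eq:assouad}
 B^\star_{\rm state}(\varepsilon)\ge\sigma^2N/\Gamma.
\end{equation}
Theorem~\ref{thm:main}(ii) therefore follows once we construct families with $\Gamma=Ch^2\ell^{2/k}$.

To bound $\Delta_j$, it is enough to integrate along the single trajectory $x_\theta$. Put
\[
 I_j(t)=\int_0^t(f_{\theta^{(j)}}-f_\theta)(x_\theta(s),u)\,ds.
\]
Since $f_{\theta^{(j)}}$ is $L$-Lipschitz, $\|\Delta_j(t)\|\le\|I_j(t)\|+(1+L)\int_0^t\|\Delta_j(s)\|\,ds$. Minkowski's inequality in $j$, followed by Gronwall's inequality, gives
\begin{equation}\label{eq:gronwall}
 \sum_j\|\Delta_j(t)\|^2\le e^{2(1+L)t}\sup_{s\le t}\sum_j\|I_j(s)\|^2.
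\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dwell}]
Let $E_j\subset I$ be the disjoint sets of times spent in the cubes. By Rolle's theorem, $\dot x_1$ has at most $k-1$ zeros. Thus $x_1$ has at most $k$ monotone pieces, and $\int_{E_j}|\dot x_1|\,dt\le k\ell$. For $w>0$ write $F_w=\{t\in I:|\dot x_1|>w\}$. Cauchy--Schwarz gives, for any measurable $G\ge0$,
\begin{equation}\label{eq:cs}
 \sum_j\Bigl(\int_{E_j\cap F_w}G\,dt\Bigr)^2
 \le k\ell\int_{F_w}\frac{G^2}{|\dot x_1|}\,dt.
\end{equation}
We also use the standard sublevel estimate \citep[see][]{carbery1999}
\begin{equation}\label{eq:sublevel}
 |I\setminus F_w|\le Cw^{1/(k-1)}.
\end{equation}
To see it, let this compact set have measure $\lambda>0$, and choose $k$ of its points with consecutive gaps at least $\lambda/k$. The divided difference of $\dot x_1$ at these points has magnitude at least $g_-/(k-1)!$ and at most $kw(k/\lambda)^{k-1}$.

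Suppose $k\ge3$, and take $w=\ell^{(k-1)/k}$. Since $\|\partial_1\chi_j\|\le1$, the integrals over $I\setminus F_w$ have squared norms summing to at most $C\ell^{2/k}$. Splitting $F_w$ into dyadic ranges of speed, \eqref{eq:sublevel} gives
\[
 \int_{F_w}\frac{dt}{|\dot x_1|}
 \le C\sum_{i\ge0}(2^iw)^{1/(k-1)-1}\le C\ell^{2/k-1}.
\]
Now \eqref{eq:cs} with $G=1$ proves the claim.

For $k=2$ this series diverges, and we use cancellation. Take $w=\max\{\sqrt\ell,\|v\|\}$, with $v=0$ if $p=1$. The set $I\setminus F_w$ is an interval of length at most $2w/g_-$. During it, each cube is occupied for time at most $C\ell/w$. If $w=\sqrt\ell$, this follows from the length of the interval. Otherwise $x_\perp$ advances in the direction of $v$ at speed at least $w/2$. The squared occupation times therefore sum to at most $C(\ell/w)w=C\ell$.

The set $F_w$ consists of at most two intervals, on which
\[
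 \partial_1\chi_j(x)=\frac d{dt}\frac{\chi_j(x)}{\dot x_1}
 +\frac{\chi_j(x)\,\ddot x_1}{\dot x_1^2}
 -\frac{D_\perp\chi_j(x)\,\dot x_\perp}{\dot x_1}.
\]
Each of the at most four endpoints lies in at most one $E_j$ and contributes a term of norm at most $\ell/w\le\sqrt\ell$. The last two terms vanish outside $E_j$. They are bounded by $Cw/|\dot x_1|$, because $\ell\le w^2$ and $\|\dot x_\perp\|\le3w/2$. By \eqref{eq:cs}, their squared integrals sum to at most
\[
 C\ell w^2\int_{F_w}\frac{dt}{|\dot x_1|^3}
 \le\frac{2C\ell w^2}{g_-}\int_w^\infty\frac{ds}{s^3}\le C'\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $T<\infty$]
Fix a nonzero $\psi\in C_c^\infty((0,1)^d;\R^p)$ with $\|\psi\|,\|D\psi\|\le1$. Divide $D$ into $N=\ell^{-d}$ cubes $Q_j$, and let $\psi_j$ be $\psi$ with its argument rescaled to $Q_j$. With $g=M/2$, set
\begin{equation}\label{eq:family}
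 f_\theta=f_0+h\ell\sum_j\theta_j\,\partial_{x_1}\psi_j,\qquad f_0=ge_1.
\end{equation}
The supports are disjoint and $\partial_1\psi\ne0$, so \eqref{eq:derivatives} and \eqref{eq:separation} hold. For small $\ell$, every trajectory has $g/2\le x_1^{(k)}\le2g$. If $k=2$, it also has $\|\dot x_\perp(t)-\dot x_\perp(0)\|\le hT\le\sqrt\ell/2$ for $t\le T$. Proposition~\ref{prop:dwell}, applied to the nonzero functions $\chi_j=\ell\psi_j(\cdot,u)$, gives $\sum_j\|I_j(t)\|^2\le Ch^2\ell^{2/k}$. Then \eqref{eq:gronwall} gives \eqref{eq:influence} with the required $\Gamma$. If $\psi$ is the $x$-gradient of a scalar bump, every $f_\theta$ is a gradient in $x$.
\end{proof}

\section{Unlimited Durations}\label{app:long}
Fix $\vartheta\in C_c^\infty(\R)$ with $\vartheta(s)=s$ for $|s|\le1$. We use it to cut off linear forces outside the region reached by admitted trajectories.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $p=1$, $k=2$, $T=\infty$]
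Put $R=2+V/\omega$ and $f_0(x)=-\omega^2R\,\vartheta((x+1)/R)$. Since $\omega^2R\to0$ as $\omega\to0$, we can fix $\omega>0$ with $f_0\in\F^\beta_{L/2,\,3M/4}$. With the scalar bumps $\psi_j$ of \eqref{eq:family}, define a coordinate $y$ and a potential by
\[
 \zeta_\theta(y,u)=h\ell\sum_j\theta_j\psi_j(|y|-1,u),\qquad
 x+1=y+\zeta_\theta(y,u),\qquad U_\theta(x,u)=\tfrac12\omega^2y^2.
\]
For $h\le1/2$, the map $y\mapsto x$ is an increasing diffeomorphism. It agrees with $x=y-1$ outside the interiors of the cubes $Q_j$ and of their reflections about $x=-1$. For $|x+1|\le R$, set
\[
 f_\theta=-\partial_xU_\theta=-\frac{\omega^2y}{1+\partial_y\zeta_\theta},
\]
and set $f_\theta=f_0$ elsewhere. The two formulas agree for $2\le|x+1|\le R$.

On $Q_j$, write $x+1=y_j+\ell\tilde x$ and $y=y_j+\ell\tilde y$, where $y_j\in[1,2]$ corresponds to the lower face, and rescale $u$ to $\tilde u$. Then $\tilde x=\tilde y+\theta_jh\psi(\tilde y,\tilde u)$ and
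\[
 f_\theta-f_0=\omega^2\Bigl[y_j+\ell\tilde x
 -\frac{y_j+\ell\tilde y}{1+\theta_jh\,\partial_1\psi(\tilde y,\tilde u)}\Bigr].
\]
By the implicit function theorem, this is a smooth function of $(\tilde x,\tilde u,\theta_jh,y_j,\ell)$ on a compact set. It vanishes when $h=0$ and near the boundary of the cube. Hence its derivatives in $(\tilde x,\tilde u)$ are $O(h)$. The same argument applies on the reflected cubes, proving \eqref{eq:derivatives}. Expansion on $Q_j$ gives
\[
 f_\theta-f_0=\omega^2\theta_jh\,y_j\,\partial_1\psi(\tilde x,\tilde u)+O(h\ell+h^2),
\]
which proves \eqref{eq:separation} for small $\ell$.

Direct differentiation shows that the trajectory from any admitted start is
\[
 y=A\cos\phi,\qquad \dot x=-\omega A\sin\phi,\qquad
 \dot\phi=\frac{\omega}{1+\partial_y\zeta_\theta(A\cos\phi,u)},
\]
where $A^2=y(0)^2+\dot x(0)^2/\omega^2\in[1,R^2]$. The function $\partial_y\zeta_\theta$ is odd in $y$. The period is therefore
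\[
 \frac1\omega\int_0^{2\pi}\bigl[1+\partial_y\zeta_\theta(A\cos\phi,u)\bigr]\,d\phi
 =\frac{2\pi}\omega
\]
for every $\theta$, start, and input. Each $\Delta_j$ has this period, so it suffices to prove \eqref{eq:influence} for $t\le2\pi/\omega$.

The difference $U_{\theta^{(j)}}-U_\theta$ is supported in $Q_j$ and its reflection. It is $O(h\ell)$, and its $x$-derivative is $O(h)$. After division by $Ch$, its restriction to either cube is an admissible $\chi_j$ in Proposition~\ref{prop:dwell}. Within one period, the times at which $1\le|y|\le2$ form at most five intervals. On each, the bead stays on one wall and $\omega^2/2\le|\ddot x|\le4\omega^2$. Applying the proposition on each interval gives $\sum_j\|I_j(t)\|^2\le Ch^2\ell$. Now use \eqref{eq:gronwall} and \eqref{eq:assouad}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Index coordinates by $0,\ldots,k-1$. Write the equation as $\dot Z=(\mathsf N+K(t)\mathsf E)Z$, where $\mathsf N$ has ones on its superdiagonal and $\mathsf E$ has a single one in its lower-left corner. Every transfer matrix has determinant one. For a matrix $G$, let $\mu_j(G)$ be the minor formed from its last $j$ rows and first $j$ columns. Put $\I=\{1,\ldots,k-1\}$ for odd $k$ and $\I=\{1,\ldots,k/2\}$ for even $k$.

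\emph{One block for each index.} For each $r\in\I$ we construct a compact interval $J_r$ and a family of coefficients indexed by $\kappa\in J_r$. They are smooth and compactly supported inside a fixed time interval. Their transfer matrices $G_r(\kappa)$ are continuous in $\kappa$ and satisfy
\begin{equation}\label{eq:block}
 \begin{gathered}
 \mu_r(G_r)\text{ has strictly opposite signs at the ends of }J_r,\\
 \mu_j(G_r)\ne0\text{ on }J_r\quad\text{for }j\in\I\setminus\{r\}.
 \end{gathered}
\end{equation}
Set $\varsigma=(-1)^{r-1}$ and $\mathsf C=\mathsf N+\varsigma\mathsf E$. A constant coefficient $\varsigma$, interrupted by an impulse of mass $\kappa$, has transfer matrix
\[
 G=e^{s\mathsf C}(I+\kappa\mathsf E)e^{s'\mathsf C},\qquad s,s'>0.
\]
The eigenvalues of $\mathsf C$ are the roots of $\lambda^k=\varsigma$. Its eigenvector matrix is $\mathsf V=(\lambda^i)_{i,\lambda}$, with inverse $(\lambda^{-i}/k)_{\lambda,i}$. The matrix $\mathsf V^{-1}\mathsf E\mathsf V$ has rank one and diagonal entries $\varsigma\lambda/k$. Write $\Sigma(\Omega)$ for the sum of a set $\Omega$ of roots. The Cauchy--Binet formula gives
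\begin{equation}\label{eq:binet}
 \mu_j(G)=\sum_{|\Omega|=|\Omega'|=j}
 a_\Omega\,a'_{\Omega'}\,m_{\Omega\Omega'}(\kappa)\,
 e^{s\Sigma(\Omega)+s'\Sigma(\Omega')}.
\end{equation}
Here $a_\Omega$ and $a'_{\Omega'}$ are minors of $\mathsf V$ and $\mathsf V^{-1}$ with consecutive powers, so they are nonzero multiples of Vandermonde determinants. The minors $m_{\Omega\Omega'}$ of $I+\kappa\mathsf V^{-1}\mathsf E\mathsf V$ are affine in $\kappa$, with
\[
 m_{\Omega\Omega}(\kappa)=1+\kappa\varsigma\,\Sigma(\Omega)/k.
\]

The roots are $e^{\mathrm i\pi l/k}$ with $-k<l\le k$ and $l\equiv r-1\pmod2$. Put $\Lambda_j=\sin(\pi j/k)/\sin(\pi/k)>0$. If $j\equiv r\pmod 2$, exactly one set of $j$ roots maximizes $\operatorname{Re}\Sigma$, and its sum is $\Lambda_j$. Otherwise exactly two do, with sums $\Lambda_je^{\pm\mathrm i\pi/k}$. Divide \eqref{eq:binet} by $\exp((s+s')\max\operatorname{Re}\Sigma)$. As $s,s'\to\infty$, the quotient is $H_j(s,s',\kappa)+o(1)$, uniformly for bounded $\kappa$, where $H_j$ collects the terms in which both sets are maximizers.

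For $j\equiv r$, the function $H_j$ is a nonzero real constant times $1+\kappa\varsigma\Lambda_j/k$. For $j\not\equiv r$, it is a combination of the four exponentials $e^{\mathrm i(\pm s\pm s')\sin(\pi j/k)}$. One of its coefficients is a nonzero multiple of $1+\kappa\varsigma\Lambda_je^{\mathrm i\pi/k}/k$, which never vanishes for real $\kappa$.

Thus $H_r$ changes sign at $\kappa_0=-\varsigma k/\Lambda_r$. The equality $\Lambda_j=\Lambda_r$ requires $j\in\{r,k-r\}$, so no other $j\in\I$ with $j\equiv r$ satisfies it. It follows that
\[
 \prod_{j\in\I\setminus\{r\}}H_j(s,s',\kappa_0)
\]
is a nonzero trigonometric polynomial with real frequencies. Its mean square over $[n,2n]^2$ has a positive limit. Hence it stays away from zero along some sequence with $s,s'\to\infty$. The factors are uniformly bounded and uniformly Lipschitz in $\kappa$ near $\kappa_0$. Along that sequence, each therefore stays away from zero on a fixed small interval $J_r$ centered at $\kappa_0$. Far enough along the sequence, $G$ satisfies \eqref{eq:block}.

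Finally, approximate the constant coefficient in $L^1$ by a smooth compactly supported function, and replace the impulse by $\kappa$ times a narrow nonnegative bump of mass one. Since $e^{\kappa\mathsf E}=I+\kappa\mathsf E$, the transfer matrices converge to $G$ uniformly on $J_r$. A sufficiently close approximation gives $G_r$.

\emph{Joining the blocks.} Follow each block by an interval of length $\tau$ on which $K=0$, concatenate, and repeat periodically. The resulting $K$ is smooth, and its period map is
\[
 \mathsf G=\prod_{r\in\I}e^{\tau\mathsf N}G_r(\kappa_r).
\]
A minor of $e^{\tau\mathsf N}$ is the corresponding minor of $e^{\mathsf N}$ times a power of $\tau$. The exponent is the sum of the column indices minus the sum of the row indices. Among minors of size $j$, the largest exponent $j(k-j)$ occurs only for the first $j$ rows and last $j$ columns. This minor $\nu_j$ of $e^{\mathsf N}$ is nonzero. Otherwise a nonzero polynomial of degree below $k$ would vanish to order $k-j$ at $0$ and to order $j$ at $1$. The normalized exterior power $\tau^{-j(k-j)}\bigwedge^je^{\tau\mathsf N}$ therefore tends to a matrix with the single nonzero entry $\nu_j$. Consequently
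\[
 \tau^{-|\I|j(k-j)}\tr\bigl({\textstyle\bigwedge^j}\mathsf G\bigr)
 \longrightarrow\nu_j^{|\I|}\prod_{r\in\I}\mu_j(G_r(\kappa_r))
 \qquad(\tau\to\infty),
\]
uniformly on the box $\prod_rJ_r$. By \eqref{eq:block}, for large $\tau$ the $j$th trace has opposite constant signs on the two faces where $\kappa_j$ is an endpoint of $J_j$. The Poincar\'e--Miranda theorem states that a continuous map on a box with this sign property in every coordinate has a zero \citep{kulpa1997}. We can thus choose the parameters so that $\tr\bigwedge^j\mathsf G=0$ for all $j\in\I$.

For even $k$, the nondegenerate form $\sum_{i=0}^{k-1}(-1)^iy^{(i)}\tilde y^{(k-1-i)}$ is constant in time for any two solutions. Hence $\mathsf G$ and $\mathsf G^{-1}$ have the same characteristic polynomial, and $\tr\bigwedge^j\mathsf G=\tr\bigwedge^{k-j}\mathsf G$. For either parity, the traces now vanish for all $1\le j\le k-1$. The characteristic polynomial is $\lambda^k+(-1)^k$, so $\mathsf G^{2k}=I$ by the Cayley--Hamilton theorem.
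\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $p\ge2$, $T=\infty$]
Take $K$ from Proposition~\ref{prop:trap}, and choose a smooth $K_+$ that vanishes on $(-\infty,1]$ and equals $K$ on $[2,\infty)$. The transfer matrices of $\mathsf N+K_+\mathsf E$ between any two nonnegative times are uniformly bounded. With $g=M/2$, define the clock $s(x_1)=(k!\max\{x_1,0\}/g)^{1/k}$. For $0<\eta\le1$, put
\[
 f_0(x)=ge_1+\eta^{1/2}K_+(\eta s(x_1))\,\vartheta(\eta^{k-1/2}x_2)\,e_2.
\]
The function $K_+\circ s$ has bounded derivatives of every order, and $\eta s(x_1)=s(\eta^kx_1)$. The second term and its derivatives up to order $\bar\beta+1$ are therefore $O(\eta^{1/2})$. Thus $f_0\in\F^\beta_{L/2,\,3M/4}$ for small $\eta$. Use this background in \eqref{eq:family}, with $\psi$ a scalar bump times $e_2$. Conditions \eqref{eq:derivatives} and \eqref{eq:separation} are unchanged.

Only $x_2$ and its derivatives depend on $\theta$. The coordinate $x_1(t)$ is $gt^k/k!$ plus a polynomial of lower degree whose coefficients are bounded uniformly over $\Z$. For large $t$, therefore, $s(x_1(t))=tF(1/t)$, where $F(0)=1$ and $F''$ is uniformly bounded near zero. Its time derivative is $\dot s=F(1/t)-F'(1/t)/t=1+O(t^{-2})$. There is a $T_0\ge1$, independent of $\eta$ and of the start, such that
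\begin{equation}\label{eq:clock}
 x_1(t)>1,\qquad|\dot s-1|\le Ct^{-2}\le\tfrac12\qquad(t\ge T_0).
\end{equation}
For small $\eta$, the factor $K_+(\eta s(x_1))$ vanishes along all trajectories up to time $T_0$. The finite-horizon proof then gives
\begin{equation}\label{eq:early}
 \sum_j\|\Delta_j(t)\|^2\le Ch^2\ell^{2/k}\qquad(t\le T_0).
\end{equation}

After $T_0$, no perturbation is met again. Consider first the equation with $\vartheta$ replaced by the identity. In the time variable $r=\eta s(x_1(t))$, the vector $Z=(\eta^{-i}x_2^{(i)})_{i=0}^{k-1}$ satisfies
\begin{equation}\label{eq:late}
 \frac{dZ}{dr}=\frac1{\dot s}\bigl(\mathsf N+K_+(r)\mathsf E\bigr)Z.
\end{equation}
By \eqref{eq:clock}, $\int|\dot s^{-1}-1|\,dr=\eta\int_{T_0}^\infty|1-\dot s|\,dt\le C$. Variation of constants and Gronwall's inequality show that every solution of \eqref{eq:late} obeys $\|Z(t)\|\le C\|Z(T_0)\|$ for $t\ge T_0$, with $C$ independent of $\eta$.

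The state at $T_0$ is bounded independently of $\eta$, so $\|Z(T_0)\|\le C\eta^{1-k}$. Hence $\eta^{k-1/2}|x_2(t)|\le C\eta^{1/2}$ for all $t\ge T_0$. Fix $\eta$ small enough that this is at most one and the earlier requirements hold. The cutoff is then inactive, and \eqref{eq:late} describes the true trajectory. This linear equation is the same for every $\theta$, so it also governs the differences. We obtain
\[
 \|\Delta_j(t)\|\le C\eta^{1-k}\|\Delta_j(T_0)\|\qquad(t\ge T_0).
\]
Since $\eta$ does not depend on $\ell$, the bound \eqref{eq:early} extends to all times with a larger constant. Apply \eqref{eq:assouad}.
\end{proof}

\section{Forces That Depend on the Whole State}\label{app:whole}
\begin{proof}[Proof of Proposition~\ref{prop:whole}]
For the upper bound, divide every side of $\Z\times[0,1]^q$ into $m=1/\ell$ equal parts. In each resulting box, draw $(z,u)$ uniformly, draw $t$ as before, and let the $P_r$ be polynomials in all of $(z,u)$. Identity \eqref{eq:transport} holds with $f(z,u)$, and the proof of \eqref{eq:coercive} is unchanged. The weights in \eqref{eq:moments} are now $O(1/\ell)$. Appendix~\ref{app:upper} therefore gives risk at most $C(\ell^{2\beta}+1/(n\ell^2))$ from $n\ell^{-d'}$ episodes, which is the claimed upper bound.

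For the lower bound, we conjugate a stable flow by a small change of coordinates. \citet{siebel2026} use such a conjugacy for their deterministic first-order bound. With $\vartheta$ applied to each coordinate, set
\[
 f_0(z)=-\eta^{1/2}\sum_{i=0}^{k-1}\binom ki\vartheta(\eta^{k-i-1/2}z_i).
\]
Without the cutoff, the equation is $(d/dt+\eta)^kx=0$. The vector $Z=(\eta^{-i}z_i)_i$ then solves $\dot Z=\eta HZ$ for a fixed matrix $H$ whose eigenvalues are all $-1$. Thus $\|Z(t)\|\le C\eta^{1-k}$ for starts in $\Z$. For a small fixed $\eta$, the cutoff is inactive on these trajectories and $f_0\in\F^\beta_{L/2,\,3M/4}$. The flow $\varphi_t$ of $f_0$ is linear on $\Z$, with norm bounded uniformly in $t\ge0$.

Choose $N\ge c\ell^{-d'}$ disjoint open cubes of side $\ell$ in the part of $\Z\times[0,1]^q$ where $\|z_1\|\ge V/2$. Let $\psi_j$ be the rescalings to these cubes of a nonzero $\psi\in C_c^\infty((0,1)^{d'};\R^p)$. Write $\mathcal X$ for differentiation along $\varphi_t$. At each fixed input, define
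\[
 \zeta_\theta=h\ell^k\sum_j\theta_j\psi_j,\qquad
 \Phi_\theta(z)=(z_i+\mathcal X^i\zeta_\theta)_{i=0}^{k-1},\qquad
 f_\theta=(f_0+\mathcal X^k\zeta_\theta)\circ\Phi_\theta^{-1}.
\]
The map $\Phi_\theta$ moves points by $O(h\ell)$, has derivative $I+O(h)$, and is the identity outside the cubes and near their boundaries. For small $\ell$ it is a diffeomorphism preserving each cube. Differentiating along a trajectory shows that the flow of $f_\theta$ is $\Phi_\theta\circ\varphi_t\circ\Phi_\theta^{-1}$.

In the rescaled coordinates of a cube, $\ell\mathcal X$ has uniformly smooth coefficients. The implicit function argument of Appendix~\ref{app:long} therefore gives \eqref{eq:derivatives}, together with
\[
 f_\theta-f_0=\theta_jh\,(v_j\cdot\nabla)^k\psi+O(h\ell+h^2).
\]
Here $v_j$ is the background state velocity at a corner of the cube, so $\|v_j\|\ge V/2$. For every unit vector $v$, the function $(v\cdot\nabla)^k\psi$ is nonzero because $\psi$ is nonzero and compactly supported. Compactness of the unit sphere bounds its $L^2$ norm below. This proves \eqref{eq:separation} with $d'$ in place of $d$.

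Reversing $\theta_j$ changes the state at time $t$ only if the start $z$ or the point $\varphi_t(\Phi_\theta^{-1}(z))$, paired with the input, lies in cube $j$. At most two indices qualify, and each change is $O(h\ell)$ uniformly in time. Thus \eqref{eq:influence} holds with $\Gamma=Ch^2\ell^2$, and \eqref{eq:assouad} gives the lower bound.
\end{proof}

\end{document}
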